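\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cc}{\mathbf{c}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Maps with prescribed Hopf singularities\\ and Gilbert--Steiner problems on hypergraphs}
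\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least $(d-1)$-energy of maps from $\R^d$, $d=2k$, into an even-dimensional sphere $\Sp^k$, whose singularities are prescribed multiples of a class with nonzero Hopf invariant. For $k\ge4$ we determine it up to constants independent of the number, position and multiplicity of the singularities. It is comparable to the cost of a Gilbert--Steiner problem with exponent $1-1/d$ in which edges are replaced by hyperedges. The same holds for maps from $\R^4$ into the flag manifolds $SU(m)/T^{m-1}$, $m\ge3$. For $\Sp^2$ we prove the lower bound, and the upper bound only after writing the datum as a sum of two. For all these targets, $\Sp^2$ included, the least energy is uniformly comparable to the usual Gilbert--Steiner cost for singularities in a given set if and only if that set is porous.
\end{abstract}

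\section{Introduction}

Brezis, Coron and Lieb \cite{BCL} proved that the least $(d-1)$-energy of a map from $\R^d$ to $\Sp^{d-1}$ with given point singularities is a multiple of the length of a minimal connection between them. Almgren, Browder and Lieb \cite{ABL} derived this from the coarea formula. Baldo, Le, Massaccesi and Orlandi \cite{BLMO} proposed to extend the correspondence to other targets, replacing minimal connections by branched networks with multiplicities in a homotopy group. They did so for products of spheres, for energies adapted to the Gilbert--Steiner cost, under a calibration hypothesis. That hypothesis cannot be dropped in general \cite{CL}.

We consider targets for which a concave transport cost is forced by topology, the energy being the standard one. The model is the Hopf invariant of maps into an even-dimensional sphere. Throughout the paper,
\[
k\ge2,\qquad d=2k,\qquad \alpha=1-\frac1d .
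\]
The target $\N$ is a closed $(k-1)$-connected Riemannian manifold such that $\pi_{d-1}(\N)$ has rank one. We fix $\gamma\in\pi_{d-1}(\N)$ of infinite order, and let $h:\pi_{d-1}(\N)\to\mathbb Q$ be the homomorphism with $h(\gamma)=1$. The Whitehead product defines a bilinear form $b(\sigma,\sigma')=h([\sigma,\sigma'])$ on $\pi_k(\N)$.

We say that such an $\N$ is \emph{of Hopf type} if $b\ne0$, and that it is \emph{exceptional} if moreover $k=2$ and $b$ has rank one. The main examples are the following.
\begin{itemize}
\item The spheres $\Sp^k$ with $k$ even are of Hopf type, and only $\Sp^2$ is exceptional.
\item The flag manifolds $SU(m)/T^{m-1}$, $m\ge3$, are of Hopf type with $k=2$, and are not exceptional. Here $\pi_3=\Z$ and $b$ is given by the quadratic relation in cohomology, which has rank $m-1$.
\end{itemize}

A \emph{charge} is a finite sum $\mu=\sum m_i\delta_{P_i}$ with $P_i\in\R^d$, $m_i\in\Z$ and $\sum m_i=0$. Let $H(\mu)$ be the set of maps $u:\R^d\to\N$ that are constant near infinity, are locally Lipschitz outside a finite set, and have homotopy class $\mu(\{z\})\gamma$ on small spheres around each point $z$. Our problem is to estimate
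$$
E(\mu)=\inf\Big\{\mathbb E(u)=\int_{\R^d}|\nabla u|^{d-1}\,dx:\ u\in H(\mu)\Big\}.\leqno{(H)}
$$
Its natural counterpart is the Gilbert--Steiner problem (see \cite{BCM})
$$
I_\alpha(\mu)=\inf\Big\{\sum_j|m_j|^\alpha|x_j-y_j|:\ \mu=\sum_jm_j(\delta_{x_j}-\delta_{y_j}),\ m_j\in\Z\Big\},\leqno{(I)}
$$
where the sums are finite.

For $(d-2)$-connected targets, the energy controls the cost of a connection \cite{PR,CO1}. Targets of Hopf type behave differently. For $\Sp^2$, Rivi\`ere \cite{Ri} showed that a bubble of Hopf invariant $m$ costs about $|m|^{3/4}$. Hardt and Rivi\`ere \cite{HR1,HR2} showed that branched transport governs the energy needed to \emph{remove} such singularities. Bethuel \cite{Be} then found that singularities on a regular grid can be \emph{created} with an energy much smaller than $I_{3/4}$, and deduced that smooth maps are not sequentially weakly dense. Detaille and Van Schaftingen \cite{DVS} extended this to all even spheres. Recently Canevari and Orlandi \cite{CO2} defined the singular set for a class of targets containing ours, and characterized the weak closure of smooth maps. These works show that $(I)$ does not describe $(H)$. To our knowledge, no two-sided estimate of $E(\mu)$ for general $\mu$ was available.

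We obtain one by allowing an edge to have any number of endpoints. For a compactly supported measure $\nu$ of total mass zero put
\[
\cc(\nu)=\diam(\spt\nu)\;\nu^+(\R^d)^\alpha .
\]
Thus redistributing a mass $m$ in any way inside a set of diameter $\ell$ costs $\ell m^\alpha$. The hypergraph version of $(I)$ is
$$
G_\alpha(\mu)=\inf\Big\{\sum_j\cc(\nu_j):\ \mu=\sum_j\nu_j\text{ is a finite sum of charges}\Big\}.\leqno{(G)}
$$
Problem $(I)$ is recovered by requiring each $\nu_j$ to be supported at two points.

\begin{theorem}\label{main}
Let $\N$ be of Hopf type. There is $C=C(\N,\gamma)$ such that the following holds for every charge $\mu$.
\begin{enumerate}
\item[(i)] If $\N$ is not exceptional, then
\[
C^{-1}G_\alpha(\mu)\le E(\mu)\le C\,G_\alpha(\mu).
\]
\item[(ii)] If $\N$ is exceptional, then $C^{-1}G_\alpha(\mu)\le E(\mu)$. Moreover $\mu=\mu_1+\mu_2$ for two charges with $E(\mu_1)+E(\mu_2)\le C\,G_\alpha(\mu)$.
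\end{enumerate}
\end{theorem}

For the single sink data considered in \cite{BLMO} the answer is explicit. Up to constants, it depends only on the distances from the sources to the sink.

\begin{cor}\label{sink}
Let $\N$ be of Hopf type and not exceptional, and let $\mu=\sum_{i<n}(\delta_{P_i}-\delta_{P_n})$. Then, with constants depending only on $\N$ and $\gamma$,
\[
E(\mu)\simeq\int_0^\infty\big(\#\{i:|P_i-P_n|>r\}\big)^\alpha\,dr .
\]
\end{cor}

We can also say exactly where the correspondence with ordinary networks survives. A set $K\subset\R^d$ is \emph{porous} if, for some $c>0$, every ball of any radius $r$ contains a ball of radius $cr$ disjoint from $K$.

\begin{theorem}\label{porous}
Let $\N$ be of Hopf type, possibly exceptional.
\begin{enumerate}
\item[(i)] If $\mu$ is supported at $n\ge2$ points, then $C^{-1}E(\mu)\le I_\alpha(\mu)\le C(\log n)E(\mu)$, with $C=C(\N,\gamma)$. The order $\log n$ is optimal.
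\item[(ii)] The ratio $I_\alpha(\mu)/E(\mu)$ is bounded over all nonzero charges supported in a set $K$ if and only if $K$ is porous.
\end{enumerate}
\end{theorem}

The optimality in (i) and the necessity in (ii) come from the grid examples of \cite{Be,DVS}. The upper bounds for $I_\alpha$ are the new part.

\begin{remark}
We do not know whether $E\le CG_\alpha$ for $\Sp^2$; see Remark \ref{last}. Still, $G_\alpha$ is subadditive, and by Theorem \ref{main} every subadditive function of $\mu$ that is bounded by $E$ is bounded by $CG_\alpha$. So for $\Sp^2$ too, $G_\alpha$ is, up to constants, the largest subadditive cost that the energy controls.
\end{remark}

The lower bound in Theorem \ref{main} is an atomic decomposition in the spirit of \cite{CLMS}, followed by a rounding argument. For the upper bound, the maps attached to different hyperedges cannot simply be superposed, because they fill open sets and their interaction creates new singularities. We solve instead, approximately, one global equation for a sum of Jacobians, and then turn the solution into an $\N$-valued map.

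Section \ref{s2} collects standard tools. Section \ref{s3} compares $(I)$ with $(G)$ and treats two examples. Section \ref{s4} deals with the Jacobian equation, and Section \ref{s5} proves the main results.

\section{Preliminaries and notations}\label{s2}

\subsection{Minimal connections and tools from real analysis}

Unless stated otherwise, constants $C$ depend only on $\N$ and $\gamma$. A measure is \emph{balanced} if it is finite, real, compactly supported and of total mass zero. For a distribution $f$ put
\[
\LL(f)=\sup\{\langle f,\zeta\rangle:\ \zeta\in C_c^\infty(\R^d),\ |\nabla\zeta|\le1\}.
\]
Then $\LL(\dv V)\le\|V\|_1$. For a charge, $\LL(\mu)$ is the length of a minimal connection \cite{BCL}, so
\begin{equation}\label{GIL}
G_\alpha(\mu)\le I_\alpha(\mu)\le\LL(\mu).
\end{equation}

Let $\Omega$ be bounded and open, and $\rho_\Omega=\dist(\cdot,\Omega^c)$. The \emph{Whitney cubes} of $\Omega$ are the maximal dyadic cubes $Q$, of side $\ell_Q$, with $\dist(Q,\Omega^c)\ge6d\,\ell_Q$. On $Q$ we have $6d\,\ell_Q\le\rho_\Omega\le18d\,\ell_Q$. The open doubles $2Q$ have bounded overlap, and there is a partition of unity $\chi_Q\in C_c^\infty(2Q)$ on $\Omega$ with $0\le\chi_Q\le1$ and $|\nabla\chi_Q|\le C/\ell_Q$.

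Fix $q=2d$, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. For continuous $z$, the function
\[
z^\#(x)=\sup_{y\ne x}\frac{|z(x)-z(y)|}{|x-y|}
\]
is lower semicontinuous. If $z\in W^{1,q}$, Morrey's inequality gives $z^\#\le C(\mathcal M|\nabla z|^{d+1})^{1/(d+1)}$. Hence
\begin{equation}\label{sharp}
\|z^\#\|_q\le C\|\nabla z\|_q .
\end{equation}
Let $X(\Omega)$ be the space of continuous $z\in W^{1,q}(\R^d;\R^d)$ vanishing outside $\Omega$. Since $|z|\le\rho_\Omega z^\#$ in $\Omega$,
\begin{equation}\label{hardy}
\|z/\rho_\Omega\|_{L^q(\Omega)}\le C\|\nabla z\|_q\qquad\text{for }z\in X(\Omega).
\end{equation}
We write $L^q_0$ for functions of mean zero. By Bogovskii's theorem \cite{Bo}, if $D$ is a bounded convex domain, then $\dv:W_0^{1,q}(D;\R^d)\to L_0^q(D)$ has a bounded linear right inverse.

\subsection{Hopf singularities and dipoles}

Fix a base point $*\in\N$. Let $v,v':\R^k\to\N$ be Lipschitz, equal to $*$ outside the unit ball, and represent $\sigma,\sigma'$. Then $[\sigma,\sigma']$ is the class at the origin of
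\begin{equation}\label{wh}
(y,y')\longmapsto\begin{cases}v(y/|y'|)&\text{if }|y|\le|y'|,\\ v'(y'/|y|)&\text{if }|y'|\le|y|.\end{cases}
\end{equation}
We have $b(\sigma',\sigma)=(-1)^kb(\sigma,\sigma')$. The homotopy groups of $\N$ are finitely generated, so $\Z\gamma$ has finite index. Hence there is a subgroup $\Pi\subset\pi_k(\N)$ of finite index on which $b$ is integer valued and $[\sigma,\sigma']=b(\sigma,\sigma')\gamma$. We fix a pair in $\Pi$ on which $b$ takes a value $b_0\ge1$.

We use the following form of Whitehead's integral formula \cite{Su} (see also \cite{HR2}). There are finitely many closed $k$-forms $\omega_a,\omega_a'$ and a $(d-1)$-form $\beta$ on $\N$, with $\dd\beta=\sum_a\omega_a\wedge\omega'_a$, such that
\begin{equation}\label{sullivan}
h([v])=\int_{\Sp^{d-1}}\Big(\sum_aA_a\wedge v^*\omega_a'-v^*\beta\Big)
\end{equation}
whenever $v:\Sp^{d-1}\to\N$ is smooth and $\dd A_a=v^*\omega_a$. Indeed, the minimal model of $\N$ has no generator of degree less than $k$. So the differential of its generator of degree $d-1$ is quadratic in the generators of degree $k$, and these are closed.

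Suppose that $u$ is replaced in $B(z,r)$ by the $0$-homogeneous extension of its boundary values. The new energy in the ball is at most $r\int_{\partial B(z,r)}|\nabla u|^{d-1}$. Given $\eta>0$, we can choose $r\in(\eta,2\eta)$ so that this is at most $2\int_{B(z,2\eta)}|\nabla u|^{d-1}$. Combining this with mollification and projection, we may compute $E(\mu)$ on maps that are smooth outside a finite set $Z$ and for which $|\nabla u|\dist(\cdot,Z)$ is bounded. Singularities of trivial class can be filled in at arbitrarily small cost, so one may even take $Z=\spt\mu$.

The next lemma combines the dipoles of \cite{BCL} with the bubbles of \cite{Gr,Ri}.

\begin{lemma}\label{dipole}
For all charges $\mu,\mu'$ we have $E(\mu+\mu')\le C\big(E(\mu)+I_\alpha(\mu')\big)$. In particular, $E\le CI_\alpha$.
\end{lemma}

\begin{proof}
Each class $m\gamma$ has a Lipschitz representative $v_m:\R^{d-1}\to\N$, equal to $*$ outside the unit ball, with $\int|\nabla v_m|^{d-1}\le C|m|^\alpha$. To see this, note that $2^{jk}$ times a fixed class in $\pi_k(\N)$ has a $C2^j$-Lipschitz representative. By \eqref{wh} so does $2^{jd}b_0\gamma$, and its energy is at most $C2^{j(d-1)}$. The energy is scale invariant on $\R^{d-1}$, so classes can be added by adding energies. It remains to expand $\lfloor|m|/b_0\rfloor$ in base $2^d$.

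Let $u\in H(\mu)$ and $\mu'=\sum m_j(\delta_{x_j}-\delta_{y_j})$, with $x_j\ne y_j$. Let $Z$ consist of the singular points of $u$ and all the $x_j,y_j$. Choose $\eta$ so that the balls $B(z,2\eta)$, $z\in Z$, are disjoint. Move the endpoints of each segment $[x_j,y_j]$ by less than $\eta$, so that the segments become disjoint and avoid $Z$. Their lengths at most double.

On a small convex neighbourhood of such a segment there is a Lipschitz homotopy $\mathcal H$ from $u$ to $*$. A segment has zero $(d-1)$-capacity. So, replacing $u$ by $\mathcal H(x,\chi(x))$ for a suitable cut-off $\chi$, we make $u=*$ near the segment at arbitrarily small cost. In coordinates where the segment is $\{0\}\times[0,\ell]$, insert the map
\[
(x',t)\mapsto v_{m_j}\big(x'/(\tau\min\{t,\ell-t\})\big),\qquad 0<t<\ell,
\]
with $\tau$ small and the appropriate orientation. This creates the classes $\pm m_j\gamma$ at the endpoints and costs at most $C|m_j|^\alpha\ell$. Finally, homogeneous extension in balls $B(z,r_z)$, $\eta<r_z<2\eta$, brings the singularities back to $Z$ and at most triples the energy.
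\end{proof}

\section{Gilbert--Steiner problems on graphs and on hypergraphs}\label{s3}

We first show that integrality can be ignored in $(G)$. This uses the value of $\alpha$.

\begin{lemma}\label{round}
If $\mu$ is a charge and $\nu_j$ are finitely many balanced measures, then
\[
G_\alpha(\mu)\le C\sum_j\cc(\nu_j)+\LL\Big(\mu-\sum_j\nu_j\Big).
\]
\end{lemma}

\begin{proof}
It suffices to find, for each balanced $\nu$, a charge $\tilde\nu$ with $\cc(\tilde\nu)+\LL(\nu-\tilde\nu)\le C\cc(\nu)$. We then apply \eqref{GIL} to the charge $\mu-\sum\tilde\nu_j$.

Let $m=\nu^+(\R^d)$ and $\ell=\diam\spt\nu$. If $m\le1$, take $\tilde\nu=0$. Otherwise let $s=\lceil m^{1/d}\rceil$. Cut a cube of side $2\ell$ containing $\spt\nu$ into $s^d$ equal cubes $Q_i$ with centres $x_i$, numbered so that consecutive cubes are adjacent. Put $t_0=0$, $t_i=\nu(Q_1\cup\dots\cup Q_i)$, and
\[
\tilde\nu=\sum_i(\lfloor t_i\rfloor-\lfloor t_{i-1}\rfloor)\delta_{x_i}.
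\]
This charge has total variation at most $2m+s^d\le Cm$. Moving $\nu$ to the centres changes it by at most $Cm\ell/s$ in $\LL$. The remaining difference is $\sum_{i<s^d}(t_i-\lfloor t_i\rfloor)(\delta_{x_i}-\delta_{x_{i+1}})$, of norm at most $2\ell s^{d-1}$. Both errors are at most $C\ell m^\alpha$.
\end{proof}

\begin{prop}\label{compare}
If a charge $\mu$ is supported at $n\ge2$ points, then $I_\alpha(\mu)\le C(\log n)G_\alpha(\mu)$. If it is supported in a porous set $K$, then $I_\alpha(\mu)\le C_KG_\alpha(\mu)$.
\end{prop}

\begin{proof}
Let $Z=\spt\mu$ and let $\mu=\sum\nu_j$ be admissible in $(G)$. We first move the $\nu_j$ onto $Z$ by a random retraction, following an idea of Lee and Naor \cite{LN}. Choose $\tau$ uniformly in $[1,2]$. For each $i\in\Z$ choose a uniformly translated cubical grid of mesh $2^i$. Let $\pi$ be the identity on $Z$. If $\tau2^i\le\dist(x,Z)<\tau2^{i+1}$, take the cube of the $i$-th grid containing $x$, and let $\pi(x)$ be the point of $Z$ nearest to its centre. Ties are broken by a fixed order.

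Let $A$ be a finite set of diameter $\ell$ at distance $D$ from $Z$. Then $\diam\pi(A)\le C(\ell+D)$. If $D>\ell$, only boundedly many values of $i$ are relevant, and $\pi$ is constant on $A$ except with probability at most $C\ell/D$. So the expectation of $\diam\pi(A)$ is at most $C\ell$. Since $\mu=\sum\pi_\#\nu_j$, we may assume $\spt\nu_j\subset Z$, at the price of a constant factor.

Let $\nu$ be one of these charges, and enclose its support in a cube of side $\ell=2\diam\spt\nu$. Join the centre of each dyadic subcube $R$ to the centre of its parent, with multiplicity $\nu(R)$. If $N_s$ cubes of generation $s$ meet $Z$, H\"older's inequality bounds the cost of that generation by
\[
C2^{-s}\ell\sum_R|\nu(R)|^\alpha\le C\,2^{-s}N_s^{1/d}\,\cc(\nu).
\]
Stop at a late generation and join the points of $\spt\nu$ to the centres of their cubes, at negligible cost. This gives $I_\alpha(\nu)\le C\cc(\nu)\sum_s2^{-s}N_s^{1/d}$.

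The bound $N_s\le\min\{2^{sd},n\}$ proves the first assertion. If $K$ is porous, there is $s_0$ such that every cube has a subcube of generation $s_0$ missing $K$. Then $N_{is_0}\le(2^{s_0d}-1)^i$, and the series is bounded in terms of $s_0$ and $d$.
\end{proof}

\begin{example}[Single sink]\label{exsink}
Let $\mu=\sum_{i<n}(\delta_{P_i}-\delta_{P_n})$ and $n(r)=\#\{i:|P_i-P_n|>r\}$. Then
\[
\int_0^\infty n(r)^\alpha\,dr\le G_\alpha(\mu)\le8\int_0^\infty n(r)^\alpha\,dr .
\]
Indeed, if $\mu=\sum\nu_j$, then $n(r)^\alpha\le\sum_j|\nu_j(\{|x-P_n|>r\})|^\alpha$. The $j$-th term is at most $\nu_j^+(\R^d)^\alpha$, and it vanishes outside an interval of length $\diam\spt\nu_j$. This proves the first inequality. The same argument shows that $G_\alpha$ is positive on every nonzero charge. For the second inequality, use one hyperedge for the sources with $2^j<|P_i-P_n|\le2^{j+1}$. It costs at most $2^{j+2}n(2^j)^\alpha\le8\int_{2^{j-1}}^{2^j}n(r)^\alpha dr$.
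\end{example}

\begin{example}[Equidistributed sources]\label{exgrid}
Cut the unit cube into $n=N^d$ equal cubes, choose a point $P_i$ in each, and let $\mu$ be as in Example \ref{exsink}. Then $G_\alpha(\mu)\le CN^{d-1}$. On the other hand, for large $N$ and every integer $m\ge1$,
\begin{equation}\label{log}
m^{-\alpha}I_\alpha(m\mu)=I_\alpha(\mu)\ge C^{-1}N^{d-1}\log N .
\end{equation}
This divergence is the one exploited in \cite{Be}. We include a short proof.

By concavity, cycles can be removed from a network without increasing its cost. So it suffices to consider trees rooted at $P_n$, which gives the equality in \eqref{log}. In such a tree for $\mu$, an edge $e$ of length $\ell_e$ carries the number $m_e$ of sources behind it.

Let $1/N\le r\le r_0$ and $\theta=(Nr)^d$. The point $P_n$ and the edges with $m_e>\theta$ form a connected set $\Gamma$. Let $L$ be the total length of these edges. At most $CN^d(Lr^{d-1}+r^d)$ of the $P_i$ lie within distance $r$ of $\Gamma$. So, for small constants $r_0,c_0>0$, either $L\ge c_0r^{1-d}$, or at least $n/2$ sources travel a distance $r$ along edges with $m_e\le\theta$. In both cases
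\[
\sum_e\ell_e\min\{m_e,\theta\}\ge C^{-1}N^dr=C^{-1}N^{d-1}\theta^{1/d}.
\]
Multiply by $\theta^{-1-1/d}$ and integrate over $1\le\theta\le(r_0N)^d$. Since $\int_0^\infty\min\{m_e,\theta\}\theta^{-1-1/d}d\theta=Cm_e^\alpha$, we obtain \eqref{log}.
\end{example}

\section{Prescribing a sum of Jacobians}\label{s4}

In this section $J(M)$ is a fixed linear combination of the $d\times d$ minors of a matrix $M\in\R^{D\times d}$. For Lipschitz $\Phi:\R^d\to\R^D$ we write $J\Phi=J(\nabla\Phi)$. The rows of the matrix $DJ(\nabla\Phi)$ are divergence free, by the Piola identity.

\begin{definition}\label{ell}
We say that $J$ has an \emph{elliptic zero} if there are $M_0,M_1\in\R^{D\times d}$ such that
\[
J(M_0)=0,\qquad DJ(M_0)[M_1S]=\tr S\quad\text{for all }S\in\R^{d\times d}.
\]
\end{definition}

In other words, the linearization at a zero of $J$ contains the divergence operator. The constants in this section depend only on $J,M_0,M_1$.

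\begin{prop}\label{solve}
Suppose that $J$ has an elliptic zero. For every charge $\mu$ and every $\varepsilon>0$ there is a compactly supported Lipschitz map $\Phi$ with
\[
\LL(\mu-J\Phi)\le\varepsilon,\qquad\int_{\R^d}|\nabla\Phi|^{d-1}\le C\,G_\alpha(\mu).
\]
\end{prop}

We shall cut $\mu$ into layers of increasing height, and absorb each layer by perturbing a background map of larger slope. For a bounded open set $\Omega$, let $Y(\Omega)$ be the reflexive space of vector fields $V$ on $\R^d$ that vanish a.e.\ outside $\Omega$ and satisfy
\[
\|V\|_\Omega:=\|V/\rho_\Omega\|_{L^q(\Omega)}+\|\dv V\|_{L^q(\R^d)}<\infty .
\]
This norm does not increase when $\Omega$ is enlarged. The size of a layer relative to a slope $\lambda>0$ is
\[
\mathfrak m_\lambda(\Omega,V)=|\Omega|+\lambda^{-dq}\|V\|_\Omega^q .
\]
The first lemma provides the background.

\begin{lemma}\label{back}
For every bounded open $\Omega$ there are a $C$-Lipschitz map $\Theta:\R^d\to\R^d$ vanishing outside $\Omega$, and a linear map $\mathcal B:Y(\Omega)\to X(\Omega)$, such that
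\[
\dv\big((\adj\nabla\Theta)\,\mathcal BV\big)=\dv V,\qquad\|\nabla\mathcal BV\|_q\le C\|V\|_\Omega .
\]
Here $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the union of $\Omega^c$ and the set of centres of the Whitney cubes. Define
\[
\|x\|_i=|x_i|+\frac1d\sum_{l\ne i}|x_l|,\qquad\Theta_i(x)=\min_{p\in\Sigma}\|x-p\|_i .
\]
Each $\Theta_i$ is $2$-Lipschitz and vanishes outside $\Omega$.

Let $Q$ be a Whitney cube of side $\ell$, and let $x\in2Q$. Then $\Theta_i(x)\le2\ell$, so a minimizing $p$ lies within distance $3d\ell$ of the centre of $Q$. Thus $\rho_\Omega(p)\ge3d\ell$, and $p$ is the centre of a dyadic cube of side at least $\ell/4$. In particular $p\in(\ell/8)\Z^d$. Up to translation and scaling, there are therefore only finitely many possibilities for $\Theta|_{2Q}$, and they do not depend on $\Omega$.

In each of these models, finitely many hyperplanes cut $2Q$ into convex cells on which $\Theta$ is affine. On a cell, $\nabla\Theta$ has diagonal entries $\pm1$ and other entries $\pm1/d$. It is strictly diagonally dominant, hence invertible. Consider
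\[
\mathcal Lw=\dv\big((\adj\nabla\Theta)w\big)=\tr\big((\adj\nabla\Theta)\nabla w\big),\qquad\mathcal L:W_0^{1,q}(2Q;\R^d)\to L_0^q(2Q).
\]
Bogovskii's theorem on the cells gives a bounded right inverse on the functions having mean zero on every cell.

Now take two cells with a common facet of normal $\mathbf n$. Let $w=\zeta\mathbf e$, where $\zeta\ge0$ is a small bump centred inside the facet and $\mathbf n\cdot(\adj\nabla\Theta)\mathbf e\ne0$ on the first cell. Then $\mathcal Lw$ is supported in the two cells and has opposite nonzero integrals on them. The adjacency graph of the cells is connected, so finitely many such fields correct all the cell means. Hence $\mathcal L$ has a linear right inverse $\mathcal B_Q$ with $\|\nabla\mathcal B_Qf\|_q\le C\|f\|_q$. The constant is uniform, since the estimate is scale invariant and the models are finite in number.

Set $\mathcal BV=\sum_Q\mathcal B_Q\dv(\chi_QV)$. The conclusion follows from the bounded overlap of the cubes $2Q$ and from $\sum_Q\|\dv(\chi_QV)\|_q^q\le C\|V\|_\Omega^q$.
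\end{proof}

\begin{lemma}\label{step}
Suppose that $J$ has an elliptic zero. There are $C$ and $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$, let $\Psi:\R^d\to\R^D$ be $\lambda$-Lipschitz, and let $V\in Y(\Omega)$. Then there are a $\Lambda\lambda$-Lipschitz map $\Psi'$ equal to $\Psi$ outside $\Omega$, an open set $\Omega'\subset\Omega$, and $V'\in Y(\Omega')$ such that
\[
J\Psi'+\dv V'=J\Psi+\dv V,\qquad\mathfrak m_{\Lambda\lambda}(\Omega',V')\le C\Lambda^{-q}\,\mathfrak m_\lambda(\Omega,V).
\]
\end{lemma}

\begin{proof}
Take $\Theta$ and $\mathcal B$ from Lemma \ref{back}. We look for
\[
\Psi'=\Psi+M_0\Theta+M_1w,
\]
where $w\in X(\Omega)$ has $\delta$-Lipschitz components, and $\delta\le1$ will be fixed below. If $\lambda\le1$, then $\Psi'$ is $C_1$-Lipschitz for a constant $C_1\ge1$. The statement is invariant under $(\Psi,V,\lambda)\mapsto(t\Psi,t^dV,t\lambda)$, so we may assume $\lambda=C_1/\Lambda$. We take $\Lambda_0=C_1/\delta$, so that $\lambda\le\delta$. Write $\mathfrak m=\mathfrak m_\lambda(\Omega,V)$.

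\smallskip\noindent\textbf{Step 1: the nonlinear terms.} For Lipschitz maps $\Phi,\zeta$ the Piola identity gives
\[
J(\Phi+\zeta)-J\Phi=\dv\int_0^1DJ(\nabla\Phi+t\nabla\zeta)^T\zeta\,dt .
\]
Applying this twice, we obtain
\begin{equation}\label{expand}
J\Psi'-J\Psi=\dv\big((\adj\nabla\Theta)w+R(w)\big),\qquad R(w)=S_1\Theta+S_2w,
\end{equation}
where
\begin{align*}
S_1&=\int_0^1DJ(\nabla\Psi+tM_0\nabla\Theta)^TM_0\,dt,\\
S_2&=\int_0^1DJ(\nabla\Psi+M_0\nabla\Theta+tM_1\nabla w)^TM_1\,dt-\adj\nabla\Theta .
\end{align*}
Since $J(MS)=J(M)\det S$, Definition \ref{ell} implies
\[
DJ(M_0S)^TM_0=0,\qquad DJ(M_0S)^TM_1=\adj S\qquad\text{for all }S\in\R^{d\times d}.
\]
Hence $|S_1|\le C\lambda$ and $|S_2|\le C\delta$. The columns of $S_1$ and $S_2$ are divergence free, so $\dv R(w)=\tr(S_1\nabla\Theta)+\tr(S_2\nabla w)$. Using $|\Theta|\le C\rho_\Omega$ and \eqref{hardy}, we get
\begin{equation}\label{Rw}
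\|R(w)\|_\Omega\le C\lambda|\Omega|^{1/q}+C\delta\|\nabla w\|_q .
\end{equation}

\smallskip\noindent\textbf{Step 2: a continuous truncation.} For $f\ge0$ let $\hat f(x)=\inf_y\big(f(y)+\frac\delta2|x-y|\big)$. This function is $\delta/2$-Lipschitz, satisfies $0\le\hat f\le f$, and equals $f$ wherever $f^\#\le\delta/2$. For $z\in X(\Omega)$ define $Tz$ by $(Tz)_i=\widehat{z_i^+}-\widehat{z_i^-}$. Then $Tz\in X(\Omega)$ has $\delta$-Lipschitz components, and $T$ is continuous for uniform convergence. By \eqref{sharp},
\begin{equation}\label{trunc}
|\{Tz\ne z\}|\le C\delta^{-q}\|\nabla z\|_q^q,\qquad\text{and hence}\qquad\|\nabla Tz\|_q\le C\|\nabla z\|_q,
\end{equation}
with $C$ independent of $\delta$.

\smallskip\noindent\textbf{Step 3: a fixed point.} Put $z(w)=\mathcal B(V-R(w))$. We have $\|V\|_\Omega\le\lambda^d\mathfrak m^{1/q}\le\lambda\mathfrak m^{1/q}$. So \eqref{Rw} and \eqref{trunc} give
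\[
\|\nabla z(w)\|_q+\|\nabla Tz(w)\|_q\le C_2\lambda\mathfrak m^{1/q}+C_2\delta\|\nabla w\|_q,
\]
with $C_2\ge1$ independent of $\delta$. Fix $\delta=1/(2C_2)$. Then $w\mapsto Tz(w)$ maps the set
\[
\mathcal K=\{w\in X(\Omega):\ \text{each }w_i\text{ is }\delta\text{-Lipschitz},\ \|\nabla w\|_q\le2C_2\lambda\mathfrak m^{1/q}\}
\]
into itself. This set is convex, and compact for uniform convergence.

Suppose that $w_n\to w$ in $\mathcal K$. By the weak continuity of minors, $R(w_n)\to R(w)$ as distributions. By \eqref{Rw}, the convergence also holds weakly in $Y(\Omega)$. Thus $z(w_n)\to z(w)$ weakly in $W^{1,q}$, and therefore uniformly, because $q>d$. So our map is continuous, and Schauder's theorem gives $w\in\mathcal K$ with $w=Tz$, $z=z(w)$.

Set $\Omega'=\{z\ne w\}$ and $V'=(\adj\nabla\Theta)(z-w)$. The required identity follows from \eqref{expand} and $\dv((\adj\nabla\Theta)z)=\dv(V-R(w))$. Since $z-w\in X(\Omega')$, estimates \eqref{hardy} and \eqref{trunc} yield
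\[
|\Omega'|+\|V'\|_{\Omega'}^q\le C\lambda^q\mathfrak m .
\]
This is the claim, because $\lambda=C_1/\Lambda$.
\end{proof}

\begin{lemma}\label{layers}
Let $\mu\ne0$ be a charge, $\varepsilon>0$ and $\Lambda\ge2$. There are bounded open sets $O_j$ and fields $W_j\in Y(O_j)$, indexed by integers $j_0\le j<j_1$, such that
\[
\LL\Big(\mu-\sum_j\dv W_j\Big)\le\varepsilon,\qquad\sum_j\Lambda^{j(d-1)}\mathfrak m_{\Lambda^j}(O_j,W_j)\le C_\Lambda G_\alpha(\mu).
\]
\end{lemma}

\begin{proof}
Write $\mu=\sum\nu_i$ with $\nu_i\ne0$ and $\sum\cc(\nu_i)\le2G_\alpha(\mu)$. Mollify each $\nu_i$, with total error at most $\varepsilon/2$ in $\LL$. If the scale is small, $\nu_i$ becomes a bounded function $f$ of mean zero, supported in a cube $Q$ with $\ell_Q\|f\|_1^\alpha\le C\cc(\nu_i)$.

We split $f$ by the Calder\'on--Zygmund procedure. Let $t_s=2^s\|f\|_1/|Q|$ and $\mathcal F_0=\{Q\}$. For $s\ge1$, let $\mathcal F_s$ consist of the maximal dyadic subcubes of $Q$ on which the mean of $|f|$ exceeds $t_s$. These cubes have total volume at most $2^{-s}|Q|$, and there are none for large $s$. Let $f_s$ be obtained by averaging $f$ on each cube of $\mathcal F_s$. Then $f_0=0$ and $f_{s+1}-f_s=\sum_{R\in\mathcal F_s}a_R$, where $a_R$ is supported in $R$, has mean zero, and satisfies $|a_R|\le Ct_s$. Moreover $\sum_st_s^\alpha2^{-s}|Q|\le C\ell_Q\|f\|_1^\alpha$.

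Doing this for all $i$, we obtain a finite family of functions $a_R$ with
\[
\LL\Big(\mu-\sum a_R\Big)\le\frac\varepsilon2,\qquad\sum\|a_R\|_\infty^\alpha|R|\le CG_\alpha(\mu).
\]
Regard the cubes $R$ as open. Choose $z_R\in X(R)$ with $\dv z_R=a_R$ and $\|\nabla z_R\|_q\le C\|a_R\|_\infty|R|^{1/q}$. Let $O$ be an open ball containing all the cubes, and put
\[
W=\sum z_R,\qquad g=\eta\mathbf 1_O+\sum\mathbf 1_R\,z_R^\#,\qquad\eta>0 .
\]
The function $g$ is lower semicontinuous. It is a gradient of $W$ in the sense of Haj\l asz \cite{Ha}:
\[
|W(x)-W(y)|\le(g(x)+g(y))|x-y|\qquad\text{for all }x\ne y.
\]
By \eqref{sharp}, H\"older's inequality and the subadditivity of $t^\alpha$, we have $\int g^\alpha\le CG_\alpha(\mu)$ for small $\eta$.

Let $O_j=\{g>\Lambda^{jd}\}\subset O$. Let $W^j$ be a $C\Lambda^{jd}$-Lipschitz extension of $W|_{O_j^c}$, bounded by $C\sup|W|$. If $\Lambda^{j_0d}<\eta$, we can take $W^{j_0}=0$. Since $|O_j|\to0$, there is $j_1>j_0$ with $\|W-W^{j_1}\|_1\le\varepsilon/2$. The field $W_j=W^{j+1}-W^j$ vanishes outside $O_j$ and is $C_\Lambda\Lambda^{jd}$-Lipschitz. So $\mathfrak m_{\Lambda^j}(O_j,W_j)\le C_\Lambda|O_j|$. Finally, $\sum_j\Lambda^{j(d-1)}|O_j|\le C\int g^\alpha$.
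\end{proof}

\begin{proof}[Proof of Proposition \ref{solve}]
We may assume $\mu\ne0$. Since $q>d$, we can fix $\Lambda\ge\max\{2,\Lambda_0\}$ with $2^qC\Lambda^{-q}\le\frac12\Lambda^{-d}$, where $C$ is the constant of Lemma \ref{step}. Apply Lemma \ref{layers} with $\varepsilon/2$, and put $O_j=\emptyset$, $W_j=0$ for $j\ge j_1$.

Start from $\Psi_{j_0}=0$ and $(\Omega_{j_0},V_{j_0})=(O_{j_0},W_{j_0})$. Given $\Psi_j,\Omega_j,V_j$, apply Lemma \ref{step} with $\lambda=\Lambda^j$, and set
\[
\Psi_{j+1}=\Psi',\qquad\Omega_{j+1}=\Omega'\cup O_{j+1},\qquad V_{j+1}=V'+W_{j+1}.
\]
Then $\Psi_j$ is $\Lambda^j$-Lipschitz and $J\Psi_j+\dv V_j=\sum_{i\le j}\dv W_i$. All the sets $\Omega_j$ lie in one ball $O$, outside which $\Psi_j=0$. The numbers $m_j=\mathfrak m_{\Lambda^j}(\Omega_j,V_j)$ satisfy
\[
m_{j+1}\le\tfrac12\Lambda^{-d}m_j+2^q\,\mathfrak m_{\Lambda^{j+1}}(O_{j+1},W_{j+1}).
\]
It follows that $\sum_j\Lambda^{j(d-1)}m_j\le CG_\alpha(\mu)$ and that $\Lambda^{jd}m_j\to0$.

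Since $\nabla\Psi_{i+1}=\nabla\Psi_i$ a.e.\ outside $\Omega_i$,
\[
\int|\nabla\Psi_j|^{d-1}\le C\sum_{i<j}\Lambda^{(i+1)(d-1)}|\Omega_i|\le CG_\alpha(\mu).
\]
Furthermore,
\[
\|V_j\|_1\le\diam(O)\,|\Omega_j|^{1-1/q}\|V_j\|_{\Omega_j}\le\diam(O)\,\Lambda^{jd}m_j\longrightarrow0 .
\]
So $\Phi=\Psi_j$ has the required properties for large $j$.
\end{proof}

\section{Proof of the main results}\label{s5}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1: the lower bound.} Let $u\in H(\mu)$ be smooth outside a finite set $Z$, with $|\nabla u|\dist(\cdot,Z)$ bounded. The forms $u^*\omega_a$ and $u^*\omega'_a$ have compact support and are bounded by $C|\nabla u|^k$, so they lie in $L^p$ for $p<2$. They are closed across $Z$, because $k<d-1$. Let $\mathbf A=(A_a,A'_a)$ be their primitives given by $\dd^*\Delta^{-1}$, where $\Delta$ is the Hodge Laplacian. Then $\mathbf A$ is smooth outside $Z$. By the Calder\'on--Zygmund and maximal inequalities, $g=\mathcal M|\nabla\mathbf A|$ lies in $L^p$ for $1<p<2$. Since $1<2\alpha<2$ and $2\alpha k=d-1$,
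\begin{equation}\label{gE}
\int g^{2\alpha}\le C\,\mathbb E(u).
\end{equation}

Put $\mathcal Q(\mathbf A)=\sum_a\dd(A_a\wedge\dd A'_a)$ and $s=2d/(d+1)$. The Sobolev conjugate $s^*$ of $s$ is also its H\"older conjugate. So, for fields in $L^{s^*}$ with gradient in $L^s$,
\begin{equation}\label{cont}
\LL\big(\mathcal Q(\mathbf A)-\mathcal Q(\tilde{\mathbf A})\big)\le C\|\nabla(\mathbf A-\tilde{\mathbf A})\|_s\big(\|\nabla\mathbf A\|_s+\|\nabla\tilde{\mathbf A}\|_s\big).
\end{equation}
The form $\sum_aA_a\wedge\dd A_a'-u^*\beta$ is integrable, and is smooth and closed outside $Z$. By \eqref{sullivan}, its integral over a small sphere around $z\in Z$ is $\mu(\{z\})$. Its distributional differential is therefore $\mu$, and
\begin{equation}\label{muQ}
\LL(\mu-\mathcal Q(\mathbf A))\le\|u^*\beta\|_1\le C\,\mathbb E(u).
\end{equation}

We now use Lipschitz truncation \cite{AF}. For $j\in\Z$ the set $\Omega_j=\{g>2^j\}$ is open, and it is bounded because $\nabla\mathbf A$ decays at infinity. The precise representative of $\mathbf A$ is $C2^j$-Lipschitz on $\Omega_j^c$. Let $\mathbf A^j$ be a $C2^j$-Lipschitz extension. Then $|\nabla\mathbf A^j|\le C\min\{g,2^j\}$ a.e. By dominated convergence and \eqref{cont}, $\mathcal Q(\mathbf A^j)$ tends in $\LL$ to $\mathcal Q(\mathbf A)$ as $j\to+\infty$, and to $0$ as $j\to-\infty$.

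We have $\mathcal Q(\mathbf A^{j+1})-\mathcal Q(\mathbf A^j)=\dd\kappa_j$, where
\[
\kappa_j=\sum_a\Big((A_a^{j+1}-A_a^j)\wedge\dd A_a'^{\,j+1}+(-1)^k\,\dd A_a^j\wedge(A_a'^{\,j+1}-A_a'^{\,j})\Big).
\]
The two truncations agree outside $\Omega_j$, so $|\kappa_j|\le C4^j\rho_{\Omega_j}$ and $|\dd\kappa_j|\le C4^j$. For a Whitney cube $Q$ of $\Omega_j$, the measure $\nu_{j,Q}=\dd(\chi_Q\kappa_j)$ is balanced, is supported in $2Q$, and has density bounded by $C4^j$. Hence $\cc(\nu_{j,Q})\le C\ell_Q(4^j|Q|)^\alpha=C4^{j\alpha}|Q|$. By \eqref{gE},
\[
\sum_{j,Q}\cc(\nu_{j,Q})\le C\sum_j2^{2\alpha j}|\Omega_j|\le C\,\mathbb E(u).
\]
Since $\sum_Q\chi_Q\kappa_j=\kappa_j$ in $L^1$, finite sums of the $\nu_{j,Q}$ approximate $\mathcal Q(\mathbf A)$ in $\LL$. Lemma \ref{round} and \eqref{muQ} now give $G_\alpha(\mu)\le C\,\mathbb E(u)$.

\medskip\noindent\textbf{Step 2: from Jacobians to singularities.} Fix $\sigma_1,\dots,\sigma_r\in\Pi$, with $r\ge2$. For $\Phi=(\Phi_1,\dots,\Phi_r):\R^d\to(\R^k)^r$ put
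\begin{equation}\label{J}
J\Phi=\sum_{i<j}b(\sigma_i,\sigma_j)\det\nabla(\Phi_i,\Phi_j).
\end{equation}
We claim that for every compactly supported Lipschitz $\Phi$ there is a charge $\tilde\mu$ with
\begin{equation}\label{quant}
E(\tilde\mu)+\LL(\tilde\mu-J\Phi)\le C\int|\nabla\Phi|^{d-1},
\end{equation}
where $C$ may depend on the $\sigma_i$. By mollification, we may assume that $\Phi$ is smooth. We use a version with $r$ factors of the periodic Whitehead map of \cite{DVS}, and average over translations as in \cite{HL}.

Let $v_i:\R^k\to\N$ be a Lipschitz representative of $\sigma_i$, equal to $*$ outside the unit ball. For $y\in(\R^k)^r$ put
\[
t_i=\dist(y_i,\Z^k),\qquad\varrho(y)=\min\Big\{\frac14,\ \min_{i<j}\max\{t_i,t_j\}\Big\}.
\]
Where $\varrho>0$, at most one index satisfies $t_i<\varrho$. If there is one, put $U(y)=v_i((y_i-n_i)/\varrho(y))$, where $n_i$ is the lattice point nearest to $y_i$. Otherwise put $U(y)=*$. The map $U$ is periodic and locally Lipschitz on $\{\varrho>0\}$, with $|\nabla U|\le C/\varrho$. The set $\{\varrho=0\}$ is a locally finite union of planes of codimension $d$, and $\varrho^{1-d}$ is locally integrable. Near a point where only $t_i$ and $t_j$ vanish, $U$ is a translate of the map \eqref{wh} for $v_i,v_j$.

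Let $u_y=U(\Phi+y)$ for $y\in[0,1]^{kr}$. By Fubini's theorem, the average of $\mathbb E(u_y)$ is at most $C\int|\nabla\Phi|^{d-1}$. By Sard's theorem, the following holds for almost every $y$:
\begin{itemize}
\item all lattice points are regular values of each map $\phi_{ij}=(\Phi_i+y_i,\Phi_j+y_j)$;
\item at no point do three of the maps $\Phi_i+y_i$ take lattice values.
\end{itemize}
For such $y$ we have $u_y\in H(\mu_y)$, where
\[
\mu_y=\sum_{i<j}b(\sigma_i,\sigma_j)\,\mu_y^{ij},\qquad\mu_y^{ij}=\sum_{\phi_{ij}(x)\in\Z^d}\operatorname{sign}\big(\det\nabla\phi_{ij}(x)\big)\,\delta_x .
\]
The Green function of the torus provides a periodic, locally integrable field $\Xi$, smooth outside $\Z^d$, with $\dv\Xi=\sum_{n\in\Z^d}\delta_n-1$. Pulling it back gives
\[
\mu_y^{ij}-\det\nabla\phi_{ij}=\dv\big((\adj\nabla\phi_{ij})\,\Xi\circ\phi_{ij}\big).
\]
By Fubini's theorem again, the $L^1$ norm of the field on the right has average at most $C\int|\nabla\Phi|^{d-1}$. So \eqref{quant} holds with $\tilde\mu=\mu_y$ for a suitable $y$.

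\medskip\noindent\textbf{Step 3: choice of the classes.} Suppose that $\N$ is not exceptional. We choose the $\sigma_i$ so that \eqref{J} has an elliptic zero.

For a linear map $\Phi$, let $\theta_i$ be the pull-back by $\Phi_i$ of the volume form of $\R^k$. Every decomposable $k$-covector arises in this way, and $J\Phi\,\dd x=\sum_{i<j}b(\sigma_i,\sigma_j)\theta_i\wedge\theta_j$. Each term is symmetric in $i,j$. We first find $\sigma,\sigma_1,\dots,\sigma_t\in\Pi$ and decomposable $\theta_1,\dots,\theta_t$ such that, with $F=\sum_ib(\sigma,\sigma_i)\theta_i$,
\begin{equation}\label{alg}
\sum_{i<j}b(\sigma_i,\sigma_j)\,\theta_i\wedge\theta_j=0,\qquad\xi\wedge F\ne0\quad\text{for every covector }\xi\ne0 .
\end{equation}
Let $e=\dd x_1\wedge\dots\wedge\dd x_k$ and $e'=\dd x_{k+1}\wedge\dots\wedge\dd x_d$. Since $k\ge2$, the forms $\xi\wedge e$ and $\xi\wedge e'$ have no monomial in common. Hence $\xi\wedge(e+e')\ne0$ for $\xi\ne0$. Three cases cover all non-exceptional targets.
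\begin{itemize}
\item \emph{$k$ is odd.} Choose $\sigma,\sigma'$ with $b(\sigma,\sigma')\ne0$. Take the classes $(\sigma',\sigma')$ and the covectors $(e,e')$. Then \eqref{alg} holds, because $b(\sigma',\sigma')=0$.
\item \emph{$k$ is even and $b$ has rank at least two.} Choose $b$-orthogonal $\sigma,\sigma'$ with $b(\sigma,\sigma)$ and $b(\sigma',\sigma')$ nonzero. Take the classes $(\sigma,\sigma,\sigma',\sigma')$ and the covectors $(e,e',e,-\tau e')$, where $\tau=b(\sigma,\sigma)/b(\sigma',\sigma')$.
\item \emph{$k=2m\ge4$.} Choose $\sigma$ with $b(\sigma,\sigma)\ne0$, and disjoint sets $I_1,I_2,I_3$ of $m$ coordinates each. Take the classes $(\sigma,\sigma,\sigma)$ and the covectors $\dd x_{I_1\cup I_2}$, $\dd x_{I_1\cup I_3}$, $\dd x_{I_2\cup I_3}$. Their pairwise products vanish. No two of the forms $\xi\wedge\theta_i$ share a monomial, because $3m>2m+1$. If all three vanish, then $\xi=0$, since no coordinate occurs in all three $\theta_i$.
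\end{itemize}

For each set $A$ of $k-1$ coordinates, add a further component with class $\sigma$ and linear map $x\mapsto(0,x_A)$. Together with the previous components, this defines $M_0$, and $J(M_0)=0$. Replacing these zeros by functions $w_A$ changes $J\,\dd x$, to first order, by $\sum_A\dd w_A\wedge\dd x_A\wedge F$.

By \eqref{alg} and duality, $\eta\mapsto\eta\wedge F$ maps $(k-1)$-covectors onto $(d-1)$-covectors. Choose numbers $c_{Al}$ with $\sum_Ac_{Al}\,\dd x_A\wedge F=\star\dd x_l$ for $l=1,\dots,d$. Define $M_1$ by $w_A=\sum_lc_{Al}w_l$, all other entries being zero. The first order change is then $\dv w$, as required.

\medskip\noindent\textbf{Step 4: the upper bounds.} Let $\N$ be non-exceptional. Take $J$ from Step 3, $\Phi$ from Proposition \ref{solve}, and $\tilde\mu$ from \eqref{quant}. Lemma \ref{dipole} and \eqref{GIL} give
\[
E(\mu)\le C\big(E(\tilde\mu)+\LL(\mu-\tilde\mu)\big)\le CG_\alpha(\mu)+C\varepsilon .
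\]
Since $\varepsilon$ is arbitrary, (i) follows.

For (ii), consider $b_0\det\nabla\phi_1+b_0\det\nabla\phi_2$, where $\phi_1,\phi_2:\R^d\to\R^d$. It has an elliptic zero: take $M_0=(\mathrm{Id},S)$ with $S$ a reflection, and $M_1=(\mathrm{Id}/b_0,0)$. Apply Proposition \ref{solve}. Then apply Step 2, with $r=2$, to $\phi_1$ and $\phi_2$ separately. We obtain charges with
\[
E(\tilde\mu_1)+E(\tilde\mu_2)+\LL(\mu-\tilde\mu_1-\tilde\mu_2)\le CG_\alpha(\mu).
\]
By Lemma \ref{dipole} and \eqref{GIL}, $\mu_1=\tilde\mu_1$ and $\mu_2=\mu-\tilde\mu_1$ have the required property.
\end{proof}

Corollary \ref{sink} follows from Theorem \ref{main}(i) and Example \ref{exsink}.

\begin{proof}[Proof of Theorem \ref{porous}]
The inequalities in (i) and the sufficiency in (ii) follow from Lemma \ref{dipole}, Proposition \ref{compare} and the lower bound in Theorem \ref{main}.

For the remaining assertions we recall the construction of \cite{Be,DVS}. Let $Q=[0,1]^d$, and fix a point $a\notin Q$. Fix a locally Lipschitz map $\psi:\R^d\setminus\{a\}\to Q$ of finite energy that is the identity on $Q$, takes values in $\partial Q$ outside $Q$, and is constant near infinity. To obtain it, identify the exterior of $Q$ in $\R^d\cup\{\infty\}$ with a ball, project radially from $a$, and flatten near infinity.

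Take $U$ from Step 2 with $r=2$ and $b(\sigma_1,\sigma_2)=b_0$, and put
\[
u=U\big(N\psi+(\tfrac12,\dots,\tfrac12)\big).
\]
By periodicity, the energy of $u$ in $Q$ is at most $CN^{d-1}$. Outside $Q$ we have $|\nabla u|\le CN|\nabla\psi|$. So $\mathbb E(u)\le CN^{d-1}$. The map $u$ has class $b_0\gamma$ at the centres of the $n=N^d$ subcubes of side $1/N$, and hence class $-nb_0\gamma$ at $a$.

Let $\mu$ be as in Example \ref{exgrid}. By Lemma \ref{dipole} we can move the singularities from the centres to the points $P_i$, and from $a$ to $P_n$. This gives $E(b_0\mu)\le C(N^{d-1}+n/N+n^\alpha)\le CN^{d-1}$. Together with \eqref{log},
\[
I_\alpha(b_0\mu)\ge C^{-1}(\log n)\,E(b_0\mu),
\]
which proves the optimality in (i).

If $K$ is not porous, then for every $N$ there is a cube all of whose $N^d$ subcubes meet $K$. The ratio $I_\alpha/E$ is invariant under translations and dilations, so the points $P_i$ can be taken in $K$. This proves the necessity in (ii).
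\end{proof}

\begin{remark}\label{last}
Only Step 3 fails for exceptional targets. A $2$-covector on $\R^4$ with zero square is decomposable, so \eqref{alg} cannot hold when $k=2$ and $b$ has rank one. A single determinant has no elliptic zero either, and it is not surjective onto the Hardy space $\mathcal H^1$ \cite{NJ}. Whether the upper bound of Theorem \ref{main}(i) holds for $\Sp^2$ remains open, even for a single sink.
\end{remark}

\end{document}
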